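# A Short Proof of the Anisotropic Norm Bounded Real Lemma for Linear Discrete Time Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear discrete time varying system on a finite horizon, driven by a random input of anisotropy at most $a$. The Anisotropic Norm Bounded Real Lemma of Maximov, Kurdyukov and Vladimirov uses a forward Riccati equation and a determinant inequality to decide whether the worst-case root mean square gain is at most $\gamma$. We give a short self-contained proof for $a>0$ and any system whose input-output matrix is not $\gamma$ times an isometry. Both implications come from one identity for relative entropy, and the Riccati equation comes from one Schur complement. No optimization problem is solved and no spectral factor is constructed. We also settle the two remaining cases. The original statement is false for $\gamma$ times an isometry when $a>0$, and at $a=0$ it is true only for thresholds not less than the scaled Frobenius norm. The version with strict inequalities holds without exceptions.

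*Keywords:* stochastic robust control, anisotropic norm, relative entropy, Riccati equation, Schur complement.

## 1. Introduction

A performance bound computed for white noise may fail when the actual disturbance is correlated or non-Gaussian. The anisotropy-based theory, which originates in (Vladimirov et al., 1995), guards against this by admitting every input law within relative entropy $a$ of the isotropic Gaussian laws. The largest root mean square (RMS) gain over these inputs is the $a$-anisotropic norm of the system.

State-space equations for this norm are given in (Diamond et al., 2001) for time invariant systems and in (Vladimirov et al., 2006) for time varying systems on a finite horizon. Maximov et al. (2011) showed that comparing the finite horizon norm with a threshold $\gamma$ requires only one forward Riccati equation and one inequality. This is the Anisotropic Norm Bounded Real Lemma (ANBRL). Its time invariant counterpart is due to Kurdyukov et al. (2010), and a convex sufficient condition was derived from that counterpart by Tchaikovsky et al. (2011).

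The proof in (Maximov et al., 2011) is the only proof of the time varying lemma known to us. It first reduces the problem to Gaussian inputs and solves a constrained log-determinant problem by Lagrange multipliers, with details referred to earlier papers. It then inverts two monotone functions and locates the maximum of a third by differentiation. Finally, it constructs a spectral factor and applies to an augmented system an outerness criterion involving two gramians.

The present paper gives a proof which needs none of these steps. It uses the nonnegativity of relative entropy, the intermediate value theorem and two textbook facts about matrices. The main point is that necessity does not require the worst-case input. It is enough to test the system on one Gaussian input whose relative entropy with respect to the *fixed* standard Gaussian law equals $a$.

We prove ANBRL for $a>0$ and an input-output matrix which is not $\gamma$ times an isometry. The original statement carries neither restriction, although its proof sets multiples of isometries aside. Neither restriction can be dropped, and we determine exactly when the statement holds in the remaining cases. Thus every true instance of the original statement is proved here, and every other instance is refuted.

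The tools are not new. The entropy identity below is the one behind the Donsker–Varadhan variational formula (Dupuis and Ellis, 1997), which was applied to robust control by Petersen et al. (2000). Choosing an exponentially tilted law by prescribing its relative entropy is also a known device; see (Breuer and Csiszár, 2013, Section 4). The link between Riccati recursions and block triangular factorization is classical (Hassibi et al., 1999). The determinant function and, up to scaling, the Gaussian family that we use already appear in (Maximov et al., 2011). Our contribution is the short route to the lemma through these tools, together with its exact range of validity.

Sections 2–4 describe the systems, the anisotropy and the norm. Section 5 proves ANBRL. Section 6 treats the limiting cases and the strict version, and Section 7 concludes. The Appendix contains the Schur complement computation.

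## 2. Systems being considered

Let $F$ be the system

$$
x_{k+1}=A_kx_k+B_kw_k,\qquad z_k=C_kx_k+D_kw_k,\qquad x_0=0,
\tag{1}
$$

on the time interval $k=0,\dots,N$, with state $x_k\in\mathbb R^n$, input $w_k\in\mathbb R^m$ and output $z_k\in\mathbb R^r$. Stack the inputs and outputs from time $k$ onwards into column vectors $W_{k:N}$ and $Z_{k:N}$. Then $Z_{k:N}=O_kx_k+F_{k:N}W_{k:N}$, where $O_N=C_N$, $F_{N:N}=D_N$ and, by (1),

$$
O_k=\begin{bmatrix}C_k\\ O_{k+1}A_k\end{bmatrix},\qquad
F_{k:N}=\begin{bmatrix}D_k&0\\ O_{k+1}B_k&F_{k+1:N}\end{bmatrix},\qquad k<N.
\tag{2}
$$

Since $x_0=0$, the input-output matrix of the system is $F_{0:N}$. We put

$$
\ell:=m(N+1),\qquad \Lambda:=F_{0:N}^{\rm T}F_{0:N}.
$$

The Frobenius norm of the system is $\|F\|_2=\sqrt{\operatorname{Tr}\Lambda}$, and its operator norm $\|F\|_\infty$ is the largest singular value of $F_{0:N}$. The notation $K\succ0$ means that $K$ is symmetric and positive definite.

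## 3. Anisotropy of random vectors

Let $\mathbb L_2^\ell$ be the class of square integrable random vectors in $\mathbb R^\ell$ which have a density. If $W\in\mathbb L_2^\ell$ has density $f$, its relative entropy with respect to a positive density $g$ is

$$
\mathbf D(W\|g):=\mathbf E\ln\frac{f(W)}{g(W)}.
$$

This quantity lies in $[0,+\infty]$ and is zero exactly when $f=g$ almost everywhere (Cover and Thomas, 2006, Theorem 8.6.1). We write $p_\lambda$ for the Gaussian density on $\mathbb R^\ell$ with mean zero and covariance matrix $\lambda I_\ell$.

**Definition 1** (Vladimirov et al., 2006). The anisotropy of $W\in\mathbb L_2^\ell$ is

$$
\mathbf A(W):=\inf_{\lambda>0}\mathbf D(W\|p_\lambda).
$$

The next lemma records the known properties of anisotropy that we need. Its proof uses the function

$$
\varphi(\kappa):=\ln\kappa+\frac1\kappa-1,\qquad \kappa>0,
$$

which is nonnegative, vanishes at $\kappa=1$, and tends to $+\infty$ both as $\kappa\to0$ and as $\kappa\to+\infty$.

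**Lemma 1.** *For $W\in\mathbb L_2^\ell$ and $c>0$, we have $\mathbf A(cW)=\mathbf A(W)$. Moreover, $\mathbf A(W)\le\mathbf D(W\|p_1)$, with equality if $\mathbf E|W|^2=\ell$.*

*Proof.* A change of variables gives $\mathbf D(cW\|p_{c^2\lambda})=\mathbf D(W\|p_\lambda)$, which proves the first claim. The inequality holds by definition. If $\mathbf E|W|^2=\ell$, then

$$
\mathbf D(W\|p_\lambda)=\mathbf D(W\|p_1)+\mathbf E\ln\frac{p_1(W)}{p_\lambda(W)}=\mathbf D(W\|p_1)+\frac\ell2\varphi(\lambda),
$$

so the infimum is attained at $\lambda=1$. ∎

## 4. $a$-anisotropic norm of the system

Given $a\ge0$, call an input $W\in\mathbb L_2^\ell$ *admissible* if $\mathbf A(W)\le a$.

**Definition 2** (Vladimirov et al., 2006). The $a$-anisotropic norm of $F$ is

$$
|\!|\!|F|\!|\!|_a:=\sup\left\{\sqrt{\frac{\mathbf E|F_{0:N}W|^2}{\mathbf E|W|^2}}\ :\ W\text{ admissible}\right\}.
$$

For a threshold $\gamma\ge0$, let

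$$
\Delta:=\gamma^2I_\ell-\Lambda,\qquad
J(W):=\mathbf E(W^{\rm T}\Delta W)=\gamma^2\mathbf E|W|^2-\mathbf E|F_{0:N}W|^2 .
$$

Directly from the definition,

$$
|\!|\!|F|\!|\!|_a\le\gamma\iff J(W)\ge0\ \text{ for every admissible }W.
\tag{3}
$$

Scaling $W$ changes neither its anisotropy nor the RMS gain. In Definition 2 and in (3), it therefore suffices to consider inputs with $\mathbf E|W|^2=\ell$, which we call *normalized*.

## 5. Anisotropic norm bounded real lemma

The following is Theorem 2 in the arXiv version of (Maximov et al., 2011), with its necessary restrictions made explicit.

**Theorem 1.** *Let $F$ be the system (1), let $a>0$ and $\gamma\ge0$, and suppose that $\Lambda\ne\gamma^2I_\ell$. Then $|\!|\!|F|\!|\!|_a\le\gamma$ if and only if there is $q\ge0$, with $q\gamma^2<1$, for which the Riccati recursion*

$$
R_{k+1}=A_kR_kA_k^{\rm T}+qB_kB_k^{\rm T}+M_kS_kM_k^{\rm T},\qquad R_0=0,
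\tag{4}
$$

$$
M_k=-(A_kR_kC_k^{\rm T}+qB_kD_k^{\rm T})S_k^{-1},
\tag{5}
$$

$$
S_k=I_r-C_kR_kC_k^{\rm T}-qD_kD_k^{\rm T}
\tag{6}
$$

*produces positive definite matrices $S_0,\dots,S_N$ satisfying*

$$
\sum_{k=0}^N\ln\det S_k\ \ge\ m(N+1)\ln(1-q\gamma^2)+2a.
\tag{7}
$$

The condition $q\gamma^2<1$ only says that the logarithm in (7) is defined. We refer to the existence of such a $q$ as *the criterion*.

*Proof.* By Lemma 2 of the Appendix, $S_0,\dots,S_N$ are positive definite exactly when $I_\ell-q\Lambda\succ0$, and the left-hand side of (7) is then $\ln\det(I_\ell-q\Lambda)$. The substitution $t=q/(1-q\gamma^2)$ maps the allowed values of $q$ onto $[0,+\infty)$ and gives

$$
I_\ell-q\Lambda=(1-q\gamma^2)K_t,\qquad K_t:=I_\ell+t\Delta .
$$

Hence the criterion is equivalent to

$$
K_t\succ0\quad\text{and}\quad\ln\det K_t\ge2a\qquad\text{for some }t\ge0.
\tag{8}
$$

When $K_t\succ0$, let $g_t$ be the Gaussian density with mean zero and covariance matrix $K_t^{-1}$. Then $2\ln\big(p_1(w)/g_t(w)\big)=t\,w^{\rm T}\Delta w-\ln\det K_t$. Taking expectations gives, for every $W\in\mathbb L_2^\ell$,

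$$
2\mathbf D(W\|g_t)=2\mathbf D(W\|p_1)+tJ(W)-\ln\det K_t .
\tag{9}
$$

Both implications follow from this identity.

*Sufficiency.* Let $t$ satisfy (8). Then $t>0$, because $a>0$ and $K_0=I_\ell$. For a normalized admissible $W$, Lemma 1 gives $\mathbf D(W\|p_1)=\mathbf A(W)\le a$. The left-hand side of (9) is nonnegative, so

$$
tJ(W)\ \ge\ \ln\det K_t-2a\ \ge\ 0 .
\tag{10}
$$

By (3), $|\!|\!|F|\!|\!|_a\le\gamma$.

*Necessity.* Let $|\!|\!|F|\!|\!|_a\le\gamma$. The values $t\ge0$ with $K_t\succ0$ form an interval $[0,\tau)$, where $0<\tau\le+\infty$. For such $t$, let $V_t$ be a random vector with density $g_t$, and put $d(t):=\mathbf D(V_t\|p_1)$. At $W=V_t$, the left-hand side of (9) vanishes, so

$$
\ln\det K_t=2d(t)+tJ(V_t).
\tag{11}
$$

Since $tJ(V_t)=\operatorname{Tr}(t\Delta K_t^{-1})=\ell-\operatorname{Tr}K_t^{-1}$, it follows that

$$
2d(t)=\sum_{i=1}^{\ell}\varphi(1+t\delta_i),
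$$

where $\delta_1,\dots,\delta_\ell$ are the eigenvalues of $\Delta$. Thus $d$ is continuous and $d(0)=0$.

If some $\delta_i$ is negative, then the smallest of the numbers $1+t\delta_i$ tends to $0$ as $t\to\tau$. Otherwise $\tau=+\infty$ and, since $\Delta\ne0$, the largest of them tends to $+\infty$. In both cases $d(t)\to+\infty$, so there is $t\in(0,\tau)$ with $d(t)=a$.

For this $t$, Lemma 1 gives $\mathbf A(V_t)\le a$, and therefore $J(V_t)\ge0$ by (3). Now (11) yields $\ln\det K_t\ge2a$, which is (8). ∎

The test input $V_t$ need not be a worst-case input, and its anisotropy may be smaller than $a$. This freedom is what removes the optimization problem from the proof.

## 6. Limiting cases

The equivalence of the criterion with (8), the identities (9) and (11), and the first inequality in (10) used neither $a>0$ nor $\Delta\ne0$. We now apply them to the cases outside Theorem 1.

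**Proposition 1.** *Let $\gamma\ge0$.*

*(a) If $a=0$, then the criterion always holds, while $|\!|\!|F|\!|\!|_0=\|F\|_2/\sqrt\ell$. The equivalence in Theorem 1 is therefore true at $a=0$ if and only if $\gamma\ge\|F\|_2/\sqrt\ell$.*

*(b) If $a>0$ and $\Lambda=\gamma^2I_\ell$, then $|\!|\!|F|\!|\!|_a=\gamma$, but the criterion fails.*

*Proof.* (a) The value $t=0$ satisfies (8). By Lemma 1, a normalized input is admissible exactly when $\mathbf D(W\|p_1)=0$, that is, when it is standard Gaussian. Its squared RMS gain is $\operatorname{Tr}\Lambda/\ell$.

(b) Every input has RMS gain $\gamma$. On the other hand, $K_t=I_\ell$ for all $t$, so (8) would require $0\ge2a$. ∎

Both failures occur for the scalar system $z_0=w_0$ with $N=0$, whose norm is $1$ for every $a$. The criterion accepts $\gamma=1/2$ when $a=0$, and rejects $\gamma=1$ when $a>0$.

With strict inequalities, the exceptions disappear. A strict version for time invariant systems is indicated in (Tchaikovsky et al., 2011, Remark 2).

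**Corollary 1.** *For every system (1) and all $a\ge0$ and $\gamma\ge0$, the inequality $|\!|\!|F|\!|\!|_a<\gamma$ holds if and only if the criterion holds with strict inequality in (7).*

*Proof.* The strict criterion says that $K_t\succ0$ and $\varepsilon:=\ln\det K_t-2a>0$ for some $t\ge0$, which is then positive. In this case, (10) gives $J(W)\ge\varepsilon/t$ for all normalized admissible $W$. Hence $|\!|\!|F|\!|\!|_a^2\le\gamma^2-\varepsilon/(t\ell)<\gamma^2$.

Conversely, let $|\!|\!|F|\!|\!|_a<\gamma$, so that $J(W)>0$ for all admissible $W$. The standard Gaussian input gives $\operatorname{Tr}\Delta>0$, and in particular $\Delta\ne0$. If $a>0$, choose $t>0$ with $d(t)=a$ as before. Then (11) gives $\ln\det K_t>2a$. If $a=0$, then $\ln\det K_t=t\operatorname{Tr}\Delta+O(t^2)$ is positive for small $t>0$. ∎

The classical Bounded Real Lemma, which corresponds to unconstrained anisotropy, is Lemma 2 with $q=\gamma^{-2}$ and $\gamma>0$. For this $q$, the matrices $S_0,\dots,S_N$ are positive definite exactly when $\|F\|_\infty<\gamma$.

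## 7. Conclusion

For $a>0$ and $\Lambda\ne\gamma^2I_\ell$, ANBRL follows from the identity (9). Applied to an arbitrary admissible input, the identity gives sufficiency. Applied to one Gaussian input, it gives necessity. The dynamics enter only through the evaluation of a determinant by block elimination.

Proposition 1 decides the original statement in all the remaining cases, and Corollary 1 gives a strict criterion valid for all systems (1) and all $a,\gamma\ge0$.

## References

T. Breuer and I. Csiszár, Measuring model risk, arXiv:1301.4832, 2013.

T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.

P. Diamond, I. G. Vladimirov, A. P. Kurdyukov and A. V. Semyonov, Anisotropy-based performance analysis of linear discrete time invariant control systems, *Int. J. Control*, vol. 74, no. 1, 2001, pp. 28–42.

P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, New York, 1997.

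B. Hassibi, A. H. Sayed and T. Kailath, *Indefinite-Quadratic Estimation and Control*, SIAM, Philadelphia, 1999.

R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, New York, 2007.

A. P. Kurdyukov, E. A. Maximov and M. M. Tchaikovsky, Anisotropy-based bounded real lemma, *Proc. 19th Int. Symp. Math. Theory of Networks and Systems*, Budapest, 2010, pp. 2391–2397.

E. A. Maximov, A. P. Kurdyukov and I. G. Vladimirov, Anisotropic norm bounded real lemma for linear discrete time varying systems, *IFAC Proceedings Volumes*, vol. 44, no. 1, 2011, pp. 4701–4706; arXiv:1208.4081.

I. R. Petersen, M. R. James and P. Dupuis, Minimax optimal control of stochastic uncertain systems with relative entropy constraints, *IEEE Trans. Automat. Control*, vol. 45, no. 3, 2000, pp. 398–412.

M. M. Tchaikovsky, A. P. Kurdyukov and V. N. Timin, A convex formulation of strict anisotropic norm bounded real lemma, arXiv:1108.5140, 2011.

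I. G. Vladimirov, P. Diamond and P. E. Kloeden, Anisotropy-based robust performance analysis of finite horizon linear discrete time varying systems, *Automation and Remote Control*, vol. 67, no. 8, 2006, pp. 1265–1282.

I. G. Vladimirov, A. P. Kurdyukov and A. V. Semyonov, Anisotropy of signals and the entropy of linear stationary systems, *Doklady Mathematics*, vol. 51, no. 3, 1995, pp. 388–390.

## Appendix. State-space criterion of positive definiteness

We use two standard facts (Horn and Johnson, 2007).

- The matrices $GG^{\rm T}$ and $G^{\rm T}G$ have the same nonzero eigenvalues, counted with multiplicity.
- A symmetric matrix $\begin{bmatrix}S&Y^{\rm T}\\ Y&X\end{bmatrix}$ is positive definite if and only if $S\succ0$ and the Schur complement $X-YS^{-1}Y^{\rm T}$ is positive definite. Its determinant is then $\det S\,\det(X-YS^{-1}Y^{\rm T})$.

**Lemma 2.** *For any $q\ge0$, the recursion (4)–(6) produces positive definite matrices $S_0,\dots,S_N$ if and only if $I_\ell-q\Lambda\succ0$. In that case, $\det(I_\ell-q\Lambda)=\prod_{k=0}^N\det S_k$.*

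*Proof.* For a symmetric $n\times n$ matrix $R$, put

$$
T_k(R):=I_{r(N-k+1)}-qF_{k:N}F_{k:N}^{\rm T}-O_kRO_k^{\rm T}.
$$

Suppose that $k<N$ and that the recursion has reached $R_k$. With $L_k:=-(A_kR_kC_k^{\rm T}+qB_kD_k^{\rm T})$, substitution of (2) gives

$$
T_k(R_k)=\begin{bmatrix}S_k&L_k^{\rm T}O_{k+1}^{\rm T}\\[2pt] O_{k+1}L_k&T_{k+1}\big(A_kR_kA_k^{\rm T}+qB_kB_k^{\rm T}\big)\end{bmatrix}.
$$

If $S_k\succ0$, then $R_{k+1}$ is defined and $L_kS_k^{-1}L_k^{\rm T}=M_kS_kM_k^{\rm T}$. By (4), the Schur complement of $S_k$ is therefore $T_{k+1}(R_{k+1})$. Hence $T_k(R_k)\succ0$ if and only if $S_k\succ0$ and $T_{k+1}(R_{k+1})\succ0$, and in that case

$$
\det T_k(R_k)=\det S_k\,\det T_{k+1}(R_{k+1}).
$$

Since $T_N(R_N)=S_N$, induction proves both claims for the matrix $T_0(R_0)=I_{r(N+1)}-qF_{0:N}F_{0:N}^{\rm T}$ in place of $I_\ell-q\Lambda$. These two matrices have the same eigenvalues, apart from eigenvalues equal to $1$, so the claims hold for $I_\ell-q\Lambda$ as well. ∎
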